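# The Approximation Threshold of Node Upgrading for Fault-Tolerant Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the node based upgrading model of Krumke, Marathe, Noltemeier, Ravi and Ravi when the improved network must survive link failures. The task is to upgrade a cheapest set of nodes so that the links of small delay contain a prescribed number, at most $k$, of edge-disjoint paths between each pair of terminals.

For every fixed $k\ge2$ and $\varepsilon>0$, we show that it is NP-hard to approximate this problem within $(1-\varepsilon)k$. Unless $\mathsf{NP}=\mathsf{ZPP}$, the bound persists on graphs of maximum degree $O(k/\varepsilon)$. Under the same assumption, a bound of $\Omega(k)$ holds for unit costs and maximum degree $O(k)$. The first two statements also hold for the node weighted Steiner network problem.

We complement these bounds with a deterministic algorithm whose guarantee is $\ln\Delta+O(k+\sqrt{k\ln\Delta})$ on graphs of maximum degree $\Delta$. Thus, unless $\mathsf{NP}=\mathsf{ZPP}$, the best possible guarantee is $\Theta(k+\log\Delta)$ for all $1\le k\le\Delta$.

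**Keywords:** Node upgrading, survivable network design, hardness of approximation, approximation algorithms

## 1. Introduction and Motivation

Suppose a carrier has promised its customers routes on which no link has delay above $D$. It can speed up the links at a site by replacing the equipment there, and it wants to spend as little as possible. Krumke et al. [13] considered the case where the fast links must contain a spanning tree. For unit costs they obtained the guarantee $5+4\ln\Delta$, where $\Delta$ is the maximum degree. Paying for every link separately loses a factor of order $\Delta$, so their result is an exponential improvement over the obvious method.

A tree is disconnected by a single failure. If the promise is to hold after $k-1$ link failures, a customer needs $k$ edge-disjoint fast routes. Does a guarantee logarithmic in the degree survive?

We show that it does not. Unless $\mathsf{NP}=\mathsf{ZPP}$, paying for every link separately is optimal up to a constant factor once $k$ is proportional to $\Delta$. This holds even for unit costs, and even if every slow link can be repaired from either end, which is the easiest case in [13]. We also determine the behavior between the two extremes: the contributions of $k$ and $\log\Delta$ add.

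Sections 2 and 3 define the models and the problem. Section 4 lists the results, and Section 5 discusses earlier work. Section 6 proves the lower bounds. Section 7 presents the matching algorithm.

## 2. Preliminaries and Upgrading Models

Let $G=(V,E)$ be an undirected graph, possibly with parallel edges, with $n$ nodes and maximum degree $\Delta$. An edge *crosses* a node set $A$ if exactly one of its ends lies in $A$. We write $\deg_F(A)$ for the number of edges of $F$ crossing $A$. A set $A$ *splits* a set $X$ if it contains some but not all of $X$. We put $x_+=\max\{x,0\}$.

### 2.1. Node Based Upgrading Model

As in [13], node $v$ can be upgraded at cost $c(v)\ge0$. An edge $e$ has delay $d(e)\ge d_m(e)\ge d_l(e)$ when zero, one or two of its ends are upgraded. Given a bound $D$, we call an edge *active* if its delay is at most $D$. It is *uncritical*, *1-critical* or *2-critical* according to the number of upgraded ends that it needs to become active. Edges that cannot become active are deleted.

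### 2.2. Several Upgrades per Node

The algorithm works in a more general model. There is an explicitly given set $U$ of *upgrades*. Each $h\in U$ is located at a node and has a cost $c(h)\ge0$. Each edge $uv$ has a nonempty list of *options* $(g,h)$, with $g$ located at $u$ and $h$ at $v$. The edge is active under $S\subseteq U$ if both members of some option belong to $S$.

The model of Section 2.1 is obtained by giving each node its real upgrade and a dummy upgrade of cost zero. Panigrahi's network activation model [20], with an explicit list of node values, is obtained by taking one upgrade for each node and value.

## 3. Problem Formulation and Notion of Approximation

**Definition 1.** [Bottleneck Steiner Network Upgrading Problem] An instance of (Node-Upgrade, Bottleneck, Steiner Network) consists of a network and a bound $D$ as in Section 2.1, a set $T$ of terminals, and integer requirements $0\le r(u,v)\le k$ on pairs of terminals. An upgrading set is *feasible* if the active edges contain $r(u,v)$ edge-disjoint $u$-$v$ paths for every pair. The goal is to find a feasible set of minimum cost.

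The same definition applies to the model of Section 2.2. Feasibility is tested by performing all upgrades, so we assume that a solution exists. In particular, we may assume $k\le\Delta$. If all edges are 2-critical, we obtain the *node weighted Steiner network problem*, also called node weighted survivable network design.

An *$\alpha$-approximation algorithm* runs in polynomial time and returns a feasible set of cost at most $\alpha\cdot\mathrm{OPT}$. In the notation of [13], its performance is $(\alpha,1)$. Our lower bounds also hold if $D$ may be exceeded by any polynomial time computable factor, since inactive edges can be given correspondingly large delays.

## 4. Summary of Results

*Table 1.* Results for (Node-Upgrade, Bottleneck, Steiner Network).

| Restriction | Hardness Result | Performance Guarantee |
|---|---|---|
| $\Delta\le(k/\varepsilon)^{O(1)}$ | $(1-\varepsilon)k$, unless $\mathsf P=\mathsf{NP}$ | $O(k+\log(1/\varepsilon))$ |
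| $\Delta=O(k/\varepsilon)$ | $(1-\varepsilon)k$, unless $\mathsf{NP}=\mathsf{ZPP}$ | $O(k+\log(1/\varepsilon))$ |
| Any $1\le k\le\Delta$, unit or general costs | $\Omega(k+\log\Delta)$, unless $\mathsf{NP}=\mathsf{ZPP}$ | $\ln\Delta+O(k+\sqrt{k\ln\Delta})$ |

1. The hardness results (Theorem 1 and Corollary 1) hold on simple graphs without 2-critical edges, with all positive requirements sharing one source.
2. The first two hardness results also hold for the node weighted Steiner network problem.
3. The algorithm (Theorem 2) works in the model of Section 2.2. In its guarantee, $\Delta$ may be replaced by $2k|T|$.

All results concern edge-disjoint paths. The hard instances of Theorem 1 contain non-terminal nodes, so they do not settle the special case of $k$-edge-connected spanning subgraphs. We do not determine the best constant in front of $k$.

## 5. Comparison with Related Work

Node upgrading for spanning trees has logarithmic guarantees [13, 14]. Klein and Ravi [12] obtained the guarantee $2\ln|T|$ for node weighted Steiner trees and forests, and Guha and Khuller [9] lowered the constant.

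With costs on edges, Jain [11] gave a 2-approximation for arbitrary requirements. Charging the cost of a node to each of its edges turns this into a $2\Delta$-approximation for our problem. Nutov obtained $O(k\log n)$ for node weighted Steiner networks [18] and for network activation [19]; see also Fukunaga [7]. These are the best guarantees for general graphs that we know of in the literature. Chekuri, Ene and Vakilian [2] obtained $O(k)$ for node weights in proper minor-closed families.

As for lower bounds, set cover gives $\Omega(\log n)$. Nutov [18] gave evidence that some dependence on $k$ is needed, by a reduction from the densest subgraph problem. The known hardness of that problem rests on assumptions stronger than $\mathsf P\ne\mathsf{NP}$; see Manurangsi [17]. Lower bounds growing with $k$ are known for directed and vertex connectivity problems [15, 16].

Our reduction starts from label cover. Comparing the answers of many provers at once goes back to Feige [6], and lowering degrees by random sampling was used by Trevisan [22] and Laekhanukit [15]. To reach degree $O(k)$, we sample the queries separately for each possible answer.

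The algorithm uses the primal-dual method and witness families of Williamson et al. [23], and the augmentation by largest deficiency of Goemans et al. [8]. Growing dual variables for longer than necessary appears in Gupta et al. [10]. Buying objects greedily to make a later solution cheaper is the idea of Zelikovsky's relative greedy method [24]. The division into a covering stage and a connecting stage follows [13].

## 6. Hardness of Upgrading for Fault Tolerance

**Theorem 1.** *Fix $k\ge2$ and $0<\varepsilon<1$. Consider* (Node-Upgrade, Bottleneck, Steiner Network) *on simple graphs without 2-critical edges, where a source must have $k$ edge-disjoint paths to every other terminal.*

*(a) Unless $\mathsf P=\mathsf{NP}$, there is no $(1-\varepsilon)k$-approximation algorithm, even if $\Delta\le(k/\varepsilon)^{O(1)}$.*

*(b) Unless $\mathsf{NP}=\mathsf{ZPP}$, there is no such algorithm even if $\Delta=O(k/\varepsilon)$.*

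*(c) Unless $\mathsf{NP}=\mathsf{ZPP}$, there is no $\beta k$-approximation algorithm for unit costs and $\Delta=O(k)$.*

*The constant $\beta>0$ and the hidden constants are absolute. Parts (a) and (b) also hold for the node weighted Steiner network problem.*

The reduction is from satisfiability. If the formula is satisfiable, each terminal obtains all $k$ paths from one private upgrade, with the help of a few shared upgrades. Otherwise, almost every path must be paid for separately.

### 6.1. Label Cover and Test Systems

We use the following consequence of the PCP theorem [1] and parallel repetition [21], applied to Feige's regular version of 3SAT [6].

**Lemma 1** ([1, 6, 21]). *There is a constant $0<\gamma\le1$ with the following property. For every fixed $t\ge1$, a formula can be transformed in polynomial time into*

- *a bipartite graph with sides $X$ and $W$, in which the nodes of $X$ have degree $3^t$ and those of $W$ have degree $5^t$, and*
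- *a map $\pi_{xw}:\Sigma\to\Sigma'$ for each edge, where $|\Sigma|=7^t$ and $|\Sigma'|=2^t$.*

*If the formula is satisfiable, there are labels $a_x\in\Sigma$ and $b_w\in\Sigma'$ with $\pi_{xw}(a_x)=b_w$ on every edge. Otherwise, every labeling satisfies at most a $2^{-\gamma t}$ fraction of the edges.*

We will prove the gap $(1-3\varepsilon)k$ and then rescale $\varepsilon$. Assume that $1/\varepsilon$ is an integer and at least 4. Put $\ell=2k/\varepsilon$ and $\eta=2^{-\gamma t/8}$. Take $t$ so large that

$$2\ell\eta\le\varepsilon\qquad\text{and}\qquad 2k\sqrt\eta\le1.\tag{1}$$

Some $t=O(\log(k/\varepsilon))$ suffices, and (1) implies $2^t>k$.

**Definition 2.** [Test System] A *test system* consists of the following.

- A set $Y$ containing equally many *copies* of each $x\in X$. For a copy $y$ of $x$ we write $\pi_{yw}=\pi_{xw}$.
- A set of $N$ *tests*, equally many for each $w\in W$.
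- For each test $\tau$ of $w$, each $b\in\Sigma'$ and each $i\in\{1,\dots,k\}$, a *slot* $(\tau,b,i)$. The slot holds one copy of a neighbor of $w$.

A *list assignment* $L$ gives each copy $y$ a set $L(y)\subseteq\Sigma$. Its size is $|L|=\sum_y|L(y)|$. A slot $(\tau,b,i)$ holding $y$, where $\tau$ is a test of $w$, is *hit* if $b\in\pi_{yw}(L(y))$. Let $Z(\tau,b)$ be the number of indices $i$ for which $(\tau,b,i)$ is hit. The *excess* of $\tau$ is

$$\mathrm{ex}_L(\tau)=\sum_{b\in\Sigma'}(Z(\tau,b)-1)_+ .$$

Let $p(w,b)$ be the probability that $b\in\pi_{yw}(L(y))$ when $y$ is a uniformly random copy of a uniformly random neighbor of $w$. We call $w$ and its tests *good for $L$* if $\sum_bp(w,b)^2\le\eta^2$. This notion does not depend on the contents of the slots.

**Lemma 2.** *If the formula is unsatisfiable and $|L|\le\ell|Y|$, then at least $(1-\varepsilon)N$ tests are good for $L$.*

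**Proof:** Choose $w$ uniformly at random. The random copy $y$ above is then uniform in $Y$. Put $m(w)=\max_bp(w,b)$, and label $w$ with a maximizer. Label each $x$ with a random element of the list of a random copy of $x$, or arbitrarily if that list is empty.

For any $\theta>0$, at most an $\ell/\theta$ fraction of the copies have lists longer than $\theta$. The expected fraction of satisfied edges is therefore at least $(\mathbf E\,m(w)-\ell/\theta)/\theta$. By Lemma 1 it is at most $\eta^8$. Taking $\theta=\sqrt\ell\,\eta^{-4}$ gives $\mathbf E\,m(w)\le2\sqrt\ell\,\eta^4$.

We also have $\mathbf E\sum_bp(w,b)\le\mathbf E|L(y)|\le\ell$. By the Cauchy–Schwarz inequality,

$$\mathbf E\Big(\sum_bp(w,b)^2\Big)^{1/2}\le\mathbf E\Big(m(w)\sum_bp(w,b)\Big)^{1/2}\le\big(2\ell^{3/2}\eta^4\big)^{1/2}\le2\ell\eta^2 .$$

By Markov's inequality, $w$ fails to be good with probability at most $2\ell\eta\le\varepsilon$. □

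### 6.2. The Network

Given a test system, put

$$C=\frac{\varepsilon N}{2|Y|},\qquad\mu=\frac{kN}{|Y|}=\ell C.$$

In both of our systems $\mu$ will be an integer. The network has three kinds of nodes.

1. *Selectors.* There is a node $(\tau,b)$ for each test $\tau$ and each $b\in\Sigma'$.
2. *Connectors.* Consider a slot $(\tau,b,i)$ holding $y$, where $\tau$ is a test of $w$. Its connector is a path of uncritical edges on new nodes $q_0$ and $q_a$, for $a\in\pi_{yw}^{-1}(b)$. A 1-critical *entry edge* joins $q_0$ to $(\tau,b)$. Each $q_a$ has one 1-critical *exit edge*, said to be of type $(y,a)$.
3. *Label nodes.* If there are $m$ exit edges of type $(y,a)$, we create $\max\{1,\lceil m/\mu\rceil\}$ label nodes of type $(y,a)$. These exit edges end at these nodes, at most $\mu$ at each.

The selectors of each test form one *group*, and all label nodes form one further group. Every group has more than $k$ nodes. We order each group and join any two nodes whose positions differ by at most $k$ by an uncritical edge. This graph, the $k$-th power of a path, is $k$-edge-connected.

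The source $s$ is any label node. For each test $\tau$, one of its selectors is a terminal $v_\tau$ with $r(s,v_\tau)=k$. Label nodes cost $C$, and all other nodes cost 1. The graph is simple, and its maximum degree is at most $3k+\mu$.

**Lemma 3.** *If the formula is satisfiable, then $\mathrm{OPT}\le(1+\varepsilon)N$.*

**Proof:** Take a labeling that satisfies every edge, and let $a_y=a_x$ for each copy $y$ of $x$. Upgrade $(\tau,b_w)$ for every test $\tau$ of every $w$. Also upgrade all label nodes of the types $(y,a_y)$.

A slot $(\tau,b,i)$ of $w$ has one exit edge of such a type if $b=b_w$, and none otherwise. So there are $kN$ such edges, and at most $|Y|+kN/\mu=2|Y|$ label nodes are upgraded. The total cost is at most $N+2C|Y|=(1+\varepsilon)N$.

The $k$ connectors at $(\tau,b_w)$ provide $k$ edge-disjoint active paths from the group of $\tau$ to the group of $s$. Both groups are $k$-edge-connected, so the requirement of $v_\tau$ is met. □

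Call a test system *sound* if every list assignment $L$ satisfies

$$\sum_{\tau\text{ good for }L}\mathrm{ex}_L(\tau)\le C|L|+\varepsilon N.\tag{2}$$

**Lemma 4.** *If the formula is unsatisfiable and the test system is sound, then $\mathrm{OPT}\ge(1-2\varepsilon)kN$.*

**Proof:** Let $S$ be feasible. We may assume $c(S)\le kN$. Put $a$ in $L(y)$ if $S$ contains a label node of type $(y,a)$. Then $|L|\le kN/C=\ell|Y|$.

Fix a test $\tau$, and let $n_\tau$ be the number of its selectors and connector nodes that lie in $S$. Call a connector *open* if its entry edge and at least one of its exit edges are active. Let $A$ consist of the selectors of $\tau$ and of those connectors of $\tau$ that have an active entry edge but are not open. The only active edges crossing $A$ are the entry edges of the open connectors of $\tau$. Since $A$ separates $v_\tau$ from $s$, at least $k$ of these connectors are open.

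If an open connector contains no node of $S$, then its selector is in $S$ and its slot is hit. A selector $(\tau,b)\in S$ thus accounts for at most $Z(\tau,b)\le1+(Z(\tau,b)-1)_+$ such connectors. Each other open connector contains its own node of $S$. Hence $k\le n_\tau+\mathrm{ex}_L(\tau)$.

Summing over the good tests, and using Lemma 2 and (2), we obtain

$$c(S)\ge C|L|+\sum_{\tau\text{ good}}(k-\mathrm{ex}_L(\tau))\ge(1-\varepsilon)kN-\varepsilon N\ge(1-2\varepsilon)kN.\qquad\square$$

### 6.3. Two Sound Test Systems

**Lemma 5.** *A sound test system with $\mu=15^tk$ can be constructed in deterministic polynomial time.*

**Proof:** Take one copy of each $x$. For each $w$, identify its neighbors with the field of order $5^t$, and fix distinct field elements $\xi_1,\dots,\xi_k$. Create one test of $w$ for each pair $(\sigma_0,\sigma_1)$ of field elements. Its slot $(\tau,b,i)$ holds the neighbor $\sigma_0+\sigma_1\xi_i$. Since $3^t|X|=5^t|W|$, we have $N/|Y|=15^t$.

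In a random test of $w$, the $k$ neighbors are uniform and pairwise independent. Moreover $(Z-1)_+\le\binom Z2$. If $w$ is good, the average excess of its tests is therefore at most $\binom k2\sum_bp(w,b)^2\le k^2\eta^2\le\varepsilon$. This implies (2). □

In the second system the degree is independent of $t$. Here it matters that slots with different values of $b$ are filled independently, because otherwise one coincidence could serve many selectors of the same test.

**Lemma 6.** *Let $z=\eta^{-1/2}$, and suppose that $t$ satisfies $\ln z\ge3/\varepsilon$ in addition to (1). In randomized polynomial time one can construct a test system with $C=\lceil48/\gamma\rceil$ that is sound with probability at least $3/4$.*

**Proof:** Take $|W|$ copies of each $x$ and $(2C/\varepsilon)|X|$ tests of each $w$. This gives the stated value of $C$, and $|Y|\le N$. Fill every slot of every test of $w$ independently, with a uniformly random copy of a uniformly random neighbor of $w$.

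Fix $L$, and let $\tau$ be a test of a good $w$. The variable $Z(\tau,b)$ is binomial with parameters $k$ and $p=p(w,b)\le\eta$. By (1), $kpz\le1/2$. Hence

$$\mathbf E\,z^{(Z(\tau,b)-1)_+}\le1+\sum_{j\ge2}(kp)^jz^{j-1}\le1+2k^2p^2z .$$

These variables are independent for different $b$, so

$$\mathbf E\,z^{\mathrm{ex}_L(\tau)}\le\exp(2k^2\eta^2z)\le e^{1/2}.$$

Different tests are also independent. Since $z=2^{\gamma t/16}$, we have $z^C\ge8^t\ge|\Sigma|$. By Markov's inequality, (2) fails for $L$ with probability at most

$$e^{N/2}z^{-C|L|-\varepsilon N}\le e^{-5N/2}\,|\Sigma|^{-|L|}.$$

Finally,

$$\sum_L|\Sigma|^{-|L|}=(1+1/|\Sigma|)^{|\Sigma||Y|}\le e^{N}.$$

So (2) fails for some $L$ with probability at most $e^{-3N/2}<1/4$. □

### 6.4. Combining all Ingredients

We can now prove Theorem 1. The ratio of the bounds in Lemmas 4 and 3 exceeds $(1-3\varepsilon)k$. Lemma 5, with $t=O(\log(k/\varepsilon))$, gives part (a).

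With Lemma 6 the maximum degree is at most $3k+2Ck/\varepsilon=O(k/\varepsilon)$. A satisfiable formula always produces a cheap instance, and an unsatisfiable one produces an expensive instance with probability at least $3/4$. An approximation algorithm would thus give $\mathsf{NP}\subseteq\mathsf{coRP}$, and hence $\mathsf{NP}=\mathsf{ZPP}$. This proves part (b).

For part (c), use the graph of part (b) with $\varepsilon=1/4$, and give every node cost 1. No cost increases, and none drops by more than the absolute constant factor $C$. The optimum is at most $5N/4$ in the satisfiable case, and at least $kN/(2C)$ in the sound unsatisfiable case.

For the node weighted problem, give connector nodes cost zero and remove the edges inside the groups. For each group, add the $k$-th power of a path of new nodes of cost zero, with $k$ new nodes per member. Join each member to its own $k$ new nodes, and move the terminal of the group to a new node. A connector can now carry a path only if its selector and one of its label nodes are bought. Lemmas 3 and 4 hold with the same proofs, where $A$ also includes the new nodes of $\tau$. The degree bound is unchanged. This completes the proof of Theorem 1. □

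**Corollary 1.** *There is an absolute constant $\beta'>0$ such that the following holds for all fixed $1\le k\le\Delta$. Unless $\mathsf{NP}=\mathsf{ZPP}$, there is no $\beta'(k+\ln\Delta)$-approximation algorithm for requirements at most $k$ and degrees at most $\Delta$. This holds even for unit costs, a single source and no 2-critical edges.*

**Proof:** Let the degree in Theorem 1(c) be at most $\kappa$ times the requirement, with $\kappa\ge1$. Using requirement $\lfloor k/\kappa\rfloor$ gives the bound $\Omega(k)$.

It is NP-hard to approximate minimum dominating set in graphs of maximum degree $b$ within $\ln b-O(\ln\ln b)$ [4]. Given such a graph, create nodes $v'$ and $v''$ for each vertex $v$. Join the nodes $v'$ by a path of uncritical edges. Add a 1-critical edge $v'u''$ whenever $v$ dominates $u$, and require one path from the first node of this path to each $u''$. An upgrade of $u''$ can be replaced by one of $u'$, so solutions correspond to dominating sets. The degree is at most $b+3$, which gives the bound $\Omega(\log\Delta)$.

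The larger of the two bounds is $\Omega(k+\log\Delta)$. Small values of the parameters are absorbed into $\beta'$, since no guarantee can be below 1. □

## 7. Approximation Algorithm for Steiner Network Upgrading

We now work in the model of Section 2.2. Put $\Delta^*=\min\{\Delta,2k|T|\}$.

**Theorem 2.** *For arbitrary nonnegative costs and edge-connectivity requirements at most $k$, there is a deterministic polynomial time algorithm with performance guarantee*

$$\ln\Delta^*+O\big(k+\sqrt{k\ln\Delta^*}\big)=O(k+\log\Delta^*).$$

### 7.1. Algorithm Outline

Let $S$ be the set of upgrades bought so far. Put $c_S(h)=0$ for $h\in S$, and $c_S(h)=c(h)$ otherwise. The *price* $w_S(e)$ of an edge is the minimum of $c_S(g)+c_S(h)$ over its options. Any edge set $F$ can be activated at an additional cost of at most $w_S(F)$.

Let $S^*$ be an optimal solution. Its active edges contain a set $F^*$ of maximum degree at most $\Delta^*$ that meets all requirements. To see this, take a spanning tree on $T$ of maximum $r$-weight, and keep $r(u,v)$ edge-disjoint simple paths for each tree edge $uv$. Consequently,

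$$w_\emptyset(F^*)\le\Delta^*\cdot\mathrm{OPT}.\tag{3}$$

Let $f(A)$ be the largest requirement separated by $A\subseteq V$, or zero if there is none. An edge set $F$ is *$j$-deficient* if $f(A)-\deg_F(A)\le j$ for all $A$. By Menger's theorem, a 0-deficient set meets all requirements.

The algorithm maintains a $j$-deficient set $F_j$ for each $j=0,\dots,k$, with $F_k=\emptyset$. These sets are plans and have not been paid for. In one round, $F_{j-1}$ is rebuilt by augmenting $F_j$, and a single batch of upgrades is bought to make the augmentations cheaper at many levels at once. Sharing the batch is what makes $k$ and $\log\Delta^*$ add. When the price of $F_0$ has fallen to $O(k)\cdot\mathrm{OPT}$, we activate $F_0$.

### 7.2. Reducing the Deficiency by One

**Lemma 7.** *Let $S\subseteq U$, let $j\ge1$, and let $F$ be $j$-deficient. There is a nonnegative, nonincreasing, polynomial time computable function $\Psi$ on subsets of $U$ with the following properties.*

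*(i) If $F'$ is $i$-deficient and $i<j$, then $\Psi(\emptyset)\le w_S(F')/(j-i)$.*

*(ii) For every $R\subseteq U$,*

$$\sum_{h\in S^*}\big(\Psi(R)-\Psi(R\cup\{h\})\big)\ge\Psi(R)-4\,\mathrm{OPT}.$$

*The terms with $c_S(h)=0$ vanish.*

*(iii) Given $R$, one can find in polynomial time an edge set $J$ such that $F\cup J$ is $(j-1)$-deficient and $w_{S\cup R}(J)\le4\Psi(R)$.*

The proof occupies the rest of this subsection.

**The auxiliary graph.** For each edge $uv\notin F$ and each of its options $(g,h)$, create a new node $m$ and two *spokes* $um$ and $vm$, owned by $g$ and $h$ respectively. A spoke owned by $h$ has length $c_S(h)$. The spokes of one upgrade form a star. Let $V'$ consist of $V$ and the new nodes, and put

$$\mathcal F=\{A\subseteq V':f(A\cap V)-\deg_F(A\cap V)=j\}.$$

For a set $Z$ of spokes, let $\mathcal F[Z]$ consist of the members of $\mathcal F$ crossed by no spoke of $Z$. We say that $Z$ is a *cover* if $\mathcal F[Z]$ is empty.

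If $Z$ is a cover, let $J(Z)$ be the set of edges having an option with both spokes in $Z$. Then $F\cup J(Z)$ is $(j-1)$-deficient. Indeed, suppose that $f(A)-\deg_F(A)=j$ and that no edge of $J(Z)$ crosses $A\subseteq V$. Every new node can then be placed on the same side as its $Z$-neighbors, which gives a member of $\mathcal F[Z]$.

For any $A,A'\subseteq V$, the sum $f(A)+f(A')$ is at most $f(A\cap A')+f(A\cup A')$ or at most $f(A\setminus A')+f(A'\setminus A)$ [8]. Cut functions satisfy the reverse of both inequalities. Hence each $\mathcal F[Z]$ is *uncrossable*: together with $A$ and $A'$, it contains their intersection and union, or both differences.

The minimal members of $\mathcal F[Z]$ are its *cores*. By uncrossability and minimality, no member splits a core. In particular, cores are disjoint.

**The growth process.** Every spoke has a *load*, initially zero. It is *tight* when its load equals its length. Let $Z_t$ be the set of tight spokes at time $t$, and let $\mathcal C_t$ be the set of cores of $\mathcal F[Z_t]$.

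The *blocks* at time $t$ are the classes of the finest partition of $V'$ that keeps together the ends of each tight spoke and the nodes of each core seen up to time $t$. A block is *growing* if it contains a member of $\mathcal C_{t/2}$. The load of a spoke increases at a rate equal to the number of growing blocks that it crosses. The process stops at the first time $t^*$ at which $Z_t$ is a cover.

The families $\mathcal F[Z_t]$ shrink with time. So no member of $\mathcal F[Z_t]$ splits a block, and every member contains a core from each earlier time. Therefore *every core in $\mathcal C_t$ is a growing block*. Loads never exceed lengths, since tight spokes lie inside blocks. Every core is crossed by a spoke owned by $S^*$, because some edge of $F^*\setminus F$ crosses its intersection with $V$. Thus the process terminates.

Call $h$ *busy* at time $t$ if one of its spokes crosses a core in $\mathcal C_t$. We claim that

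$$h\text{ is busy for a total time of at most }4c_S(h).\tag{4}$$

Put $a=c_S(h)$. If $a=0$, then $h$ is never busy. Otherwise let $t_0$ be the first busy time with $t_0\ge2a$, if there is one. Some core at time $t_0$ contains an end of a spoke of $h$. The block containing this core keeps growing until time $2t_0$, or until the process stops. By time $t_0+a$ it contains the center of the star of $h$, and by time $t_0+2a\le2t_0$ it contains the whole star. After that, $h$ is never busy. This proves (4).

**The function $\Psi$.** Given $R$, link two cores of $\mathcal C_t$ if both are crossed by spokes of the same $h\in R$. Let $N_t(R)$ be the number of connected classes of cores, and define

$$\Psi(R)=\int_0^{t^*}N_t(R)\,dt .$$

**Proof of (i).** For each edge of $F'\setminus F$, select the two spokes of a cheapest option. Every core is crossed by at least $j-i$ selected spokes. So their total load is at least $(j-i)\Psi(\emptyset)$. Their total length is at most $w_S(F')$.

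**Proof of (ii).** Fix $t$. If the spokes of a busy $h$ cross cores from $m_h$ classes, then adding $h$ lowers $N_t(R)$ by $m_h-1$. An upgrade that is not busy has no effect. Every class is met by a busy member of $S^*$. Hence the decreases caused by the members of $S^*$ sum to at least $N_t(R)$ minus the number of busy members. Integrate and apply (4).

**Proof of (iii).** Let $Z^R$ be the set of spokes owned by $R$. Start with the cover $Z_{t^*}\cup Z^R$. Examine its spokes outside $Z^R$ in the reverse of the order in which they became tight, and delete each one whose removal leaves a cover. Let $K$ be the set of examined spokes that remain, and put $J=J(K\cup Z^R)$. Then $w_{S\cup R}(J)$ is at most the total length of $K$, which equals its total load. It suffices to show that this load increases at a rate of at most $2N_{t/2}(R)$ at each time $t<t^*$.

Put $K_t=K\setminus Z_t$ and $\mathcal G=\mathcal F[Z_t\cup Z^R]$. We may assume that $K_t$ is nonempty. Every member of $\mathcal G$ is crossed by $K_t$. By the deletion order, each $e\in K_t$ has a *witness* $A_e\in\mathcal G$ that is crossed by $e$ and by no other spoke of $K_t$.

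Choose the witnesses to minimize $\sum|A_e|$ and, subject to this, to maximize $\sum|A_e|^2$. We claim that they are laminar. Otherwise, take two intersecting, incomparable witnesses $A_e$ and $A_{e'}$, and uncross them within $\mathcal G$. Among the spokes of $K_t$, only $e$ and $e'$ can cross the two new sets, and each crosses at most one of them. Both new sets must be crossed, so they are witnesses for $e$ and $e'$ in some order. This contradicts the choice.

Form the inclusion tree of the witnesses, with root $V'$. Map each node of $V'$ to the smallest set of the tree that contains it. The two ends of $e\in K_t$ are mapped to $A_e$ and its parent. So the degree of a tree node equals the number of ends of $K_t$ mapped to it.

Each block is mapped to a single tree node. Mark the tree nodes that receive a growing block. Members of $\mathcal G$ split neither the cores in $\mathcal C_{t/2}$ nor the stars of $R$. Hence at most $N_{t/2}(R)$ tree nodes are marked. Every leaf other than the root contains a core in $\mathcal C_t$ and is therefore marked.

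In a tree, the numbers $\deg-2$ sum to $-2$. The unmarked nodes contribute at least $-1$ to this sum. So the marked nodes have total degree at most $2N_{t/2}(R)$. This bounds the rate, and completes the proof of Lemma 7. □

### 7.3. One Round for Many Levels

Assume for now that we know a number $B\ge\mathrm{OPT}>0$. Describe the current state by the vector $p$ with $p_j=w_S(F_j)/B$.

A *round* is specified by a rational number $q\ge1$, a set $I\subseteq\{1,\dots,k\}$, and an index $0\le i(j)<j$ for each $j\in I$. We associate with it the affine map $\Phi$ given by

$$(\Phi p)_{j-1}=p_j+\frac{p_{i(j)}}{q\,(j-i(j))}+16\qquad(j\in I),\tag{5}$$

with all other coordinates unchanged.

**Lemma 8.** *Given a round and a nonnegative rational vector $\alpha$, one can in polynomial time buy upgrades of cost at most $(1+\ln4q)B$ and reach a state $p'$ with $\alpha\cdot p'\le\alpha\cdot\Phi p$.*

**Proof:** For $j\in I$, let $\Psi_j$ be the function of Lemma 7 for $S$, $j$ and $F_j$. Put

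$$\Gamma(R)=\sum_{j\in I}\alpha_{j-1}(\Psi_j(R)-4B),\qquad\Gamma_0=\frac1{4q}\sum_{j\in I}\alpha_{j-1}\Psi_j(\emptyset).$$

Start with $R=\emptyset$. While $\Gamma(R)>\Gamma_0$, add the upgrade $h$ with $0<c_S(h)\le B$ that gives the largest decrease of $\Gamma$ per unit cost.

By Lemma 7(ii), the decreases offered by the members of $S^*$ sum to at least $\Gamma(R)$. The chosen upgrade therefore satisfies $\Gamma(R\cup\{h\})\le e^{-c(h)/B}\Gamma(R)$. Since $\Gamma(\emptyset)\le4q\Gamma_0$, at most $B\ln4q$ is spent before the last step. The last step costs at most $B$.

Buy $R$. Simultaneously for all $j\in I$, replace $F_{j-1}$ by the union of the old $F_j$ and the set given by Lemma 7(iii). Prices never increase, so $p'_{j-1}\le p_j+4\Psi_j(R)/B$. The claim follows from $\Gamma(R)\le\Gamma_0$ and Lemma 7(i) with $F'=F_{i(j)}$. □

Lemma 8 controls only one weighted sum of the coordinates. This is enough if the weights are chosen with the later rounds in mind.

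**Lemma 9.** *A sequence of rounds with maps $\Phi_1,\dots,\Phi_m$ can be executed from a state $p$ so that the final value of coordinate $0$ is at most $(\Phi_m\cdots\Phi_1p)_0$.*

**Proof:** The function $\varphi_l(x)=(\Phi_m\cdots\Phi_{l+1}x)_0$ is affine and has nonnegative coefficients. In round $l$, take its linear part as $\alpha$. The successive states then satisfy $\varphi_l(p^l)\le\varphi_l(\Phi_lp^{l-1})=\varphi_{l-1}(p^{l-1})$. □

The complete procedure is shown in Figure 1. It has an integer parameter $\rho\ge8$.

> **Algorithm Survivable Node-Upgrading**
>
> 1. Set $S\leftarrow\emptyset$ and $F_k\leftarrow\emptyset$. For $j=k,\dots,1$, obtain $F_{j-1}$ from $F_j$ by Lemma 7(iii) with $R=\emptyset$.
> 2. Set $a_0\leftarrow2k+\lceil\log_\rho\Delta^*\rceil$. For $a=a_0,\dots,0$, schedule a round with $I=\{1,\dots,k\}$, $q=4\rho$ and $i(j)=j-\max\{1,\lfloor(2j-a)/3\rfloor\}$.
> 3. For $j=k,\dots,1$, schedule a round with $I=\{j\}$, $q=16k^2/j^2$ and $i(j)=\lfloor j/2\rfloor$.
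> 4. Execute the scheduled rounds in order, as in Lemma 9.
> 5. Add to $S$ a cheapest option of every edge of $F_0$, and return $S$.

*Figure 1.* The algorithm for a given estimate $B$.

### 7.4. Performance Guarantee

**Lemma 10.** *After Step 4, $w_S(F_0)\le32kB$.*

**Proof:** By Lemma 9, it suffices to follow the vector obtained by iterating the maps (5). Its coordinate $p_k$ is always zero. After Step 1, Lemma 7 and (3) give $p_j\le4k\Delta^*$ for all $j$.

Put $Q=128k^2$. For integers $u$, define

$$\omega(u)=\begin{cases}Q/u&\text{if }u\ge1,\\ Q\rho^{1-u}&\text{if }u\le1.\end{cases}$$

We claim that $p_j\le\omega(2j-a)$ for all $j$ before round $a$ of Step 2. For $a=a_0$ this holds because $\omega(2j-a_0)\ge Q\Delta^*$. For the induction, put $u=2j-a\le2k$ and $d=j-i(j)$. We must show that

$$\omega(u)+\frac{\omega(u-2d)}{4\rho d}+16\le\omega(u-1).\tag{6}$$

If $u\le2$, then $d=1$. The three terms on the left are at most $1/2$, $1/4$ and $1/4$ times $\omega(u-1)$, respectively.

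If $u\ge3$, then $d=\lfloor u/3\rfloor\ge u/5$ and $u-2d\ge u/3$. The second term is at most $15Q/(32u^2)$, and the third is at most $Q/(2u^2)$. Since $\omega(u-1)-\omega(u)\ge Q/u^2$, inequality (6) follows.

After the round with $a=0$, we therefore have $p_j\le Q/(2j+1)$ for all $j$.

When round $j$ of Step 3 begins, the coordinates below $j$ still satisfy this bound. Thus $p_{i(j)}\le Q/j$, and $j-i(j)\ge j/2$. The middle term of (5) is at most $2Q/(qj^2)=16$, so the round gives $p_{j-1}\le p_j+32$. In the end $p_0\le32k$. □

We now add up the costs. Put $\lambda=\ln\Delta^*$. By Lemma 8, the rounds of Step 2 cost at most

$$\Big(2k+2+\frac{\lambda}{\ln\rho}\Big)(\ln\rho+4)B .$$

Since $k^k/k!\le e^k$, the rounds of Step 3 cost at most

$$\sum_{j=1}^k\big(1+\ln64+2\ln(k/j)\big)B\le8kB .$$

By Lemma 10, Step 5 costs at most $32kB$. Its result is feasible because $F_0$ is 0-deficient.

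Choose $\rho=2^b$ with $b=3+\big\lceil\sqrt{(\log_2\Delta^*)/k}\,\big\rceil$. The total cost is then at most

$$\big(\lambda+O(k+\sqrt{k\lambda})\big)B.\tag{7}$$

It remains to find $B$. The case $\mathrm{OPT}=0$ is detected by performing all upgrades of cost zero. Otherwise, try every value $B=c(h)(1+i/\Delta^*)$ with $c(h)>0$ and integer $0\le i\le\Delta^*|U|$. Abandon a value if the loop of Lemma 8 cannot decrease $\Gamma$, and return the cheapest solution found.

Taking for $h$ a most expensive member of $S^*$ shows that some value satisfies $\mathrm{OPT}\le B\le(1+1/\Delta^*)\mathrm{OPT}$. Since $\lambda/\Delta^*\le1$, the bound (7) gives the guarantee of Theorem 2.

### 7.5. Running Time

Cores are found by maximum flow computations. Give the edges of $F$ capacity one and the spokes of $Z$ infinite capacity. Every $u$-$v$ cut has capacity at least $r(u,v)-j$, and $\mathcal F[Z]$ consists of the cuts that attain this bound for some ordered pair $(u,v)$. For each pair where it is attained, compute the smallest source side of a minimum cut [5]. The minimal sets among these are the cores.

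In the growth process, rates change only when a spoke becomes tight, or at twice such a time. There are thus polynomially many events. Every rate is 0, 1 or 2, so event times have polynomial encoding length, and $\Psi$ can be evaluated exactly as a finite sum.

There are $O(k+\log\Delta^*)$ rounds, each with at most $|U|$ greedy steps. The coefficients in Lemma 9 have polynomial encoding length, and polynomially many values of $B$ are tried. This completes the proof of Theorem 2. □

Together with Corollary 1, we obtain the following.

**Theorem 3.** *Unless $\mathsf{NP}=\mathsf{ZPP}$, the best polynomial time guarantee for* (Node-Upgrade, Bottleneck, Steiner Network), *with requirements at most $k$ and degrees at most $\Delta$, is $\Theta(k+\log\Delta)$ for all $1\le k\le\Delta$. This holds both for unit costs and for general costs.* □

Under the same assumption, the guarantee $O(\Delta)$ obtained by moving node costs onto edges (see [3, 11]) is therefore optimal among guarantees that depend on the degree alone.
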